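# A Short Proof of the Error Expansion in Active Learning for Misspecified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama showed that the excess generalization error of importance-weighted least squares equals its variance term up to $o_p(n^{-1})$ whenever the model error tends to zero. Existing arguments for this result show that a random Gram matrix is close to its mean, which takes a limit theorem or additional assumptions. We give a self-contained proof without this step. The smallest eigenvalue is superadditive, so it grows linearly with the sample size once it has any chance of being positive. The whole theorem then follows from Markov's inequality, with no limit theorem, truncation, or matrix concentration inequality. The proof covers every case in which the stated orders hold, and it gives a finite-sample bound as well.

## 1 Introduction and Problem Formulation

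Consider the regression setting of Sugiyama [9]. An unknown function $f$ on $\mathbb R^d$ is observed through

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$

The inputs $x_i$ are i.i.d. with a strictly positive density $p_x$ chosen by the learner. The noise variables $\epsilon_i$ are i.i.d. and independent of the inputs, with mean zero and variance $\sigma^2$. The learner fits $\widehat f(x)=\langle\widehat\alpha,\varphi(x)\rangle$, where $\varphi=(\varphi_1,\dots,\varphi_p)^\top$ is a fixed vector of basis functions.

For a test density $p_t$, the *generalization error* is

$$G=\mathbb E_\epsilon\int(\widehat f-f)^2p_t\,dx=B+V,$$

with *bias* and *variance* terms

$$B=\int(\mathbb E_\epsilon\widehat f-f)^2p_t\,dx,\qquad V=\mathbb E_\epsilon\int(\widehat f-\mathbb E_\epsilon\widehat f)^2p_t\,dx.$$

Only the noise is averaged, so all three quantities depend on the random inputs.

The functions $f$ and $\varphi_j$ belong to $L^2(p_t)$, and $U=\int\varphi\varphi^\top p_t\,dx$ is positive definite.¹ Orthogonal projection onto the model gives

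$$f=\langle\alpha^*,\varphi\rangle+\delta r,\qquad \int r\varphi\,p_t\,dx=0. \tag{1}$$

The residual $r$ is fixed, while its coefficient $\delta$ may vary with $n$. The error $C=\delta^2\int r^2p_t\,dx$ is incurred whatever inputs are chosen.

The main result of [9] says that, for weighted least squares, $G-C$ is asymptotically proportional to a quantity that can be computed before any output is seen. Our aim is to prove this with as little machinery as possible. The proof is in Section 4 and uses no cited result.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $Z_n=\mathcal O_p(a_n)$ means $\lim_{t\to\infty}\limsup_n\mathbb P(|Z_n|>ta_n)=0$.

## 2 Existing Result and Proofs

Put $w=p_t/p_x$, $X_{i,j}=\varphi_j(x_i)$, $D=\operatorname{diag}(w(x_1),\dots,w(x_n))$, and $z_r=(r(x_1),\dots,r(x_n))^\top$. The *weighted least-squares* estimator is

$$\widehat\alpha=Ly,\qquad L=S^{-1}X^\top D,\qquad S=X^\top DX.$$

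Define

$$b=\langle ULz_r,Lz_r\rangle,\qquad J=\operatorname{tr}(ULL^\top).$$

If $S$ is singular, we set $b=J=\infty$ and count the event as a failure in every probability statement. We also need the integrals

$$K_B=\int r^2\|\varphi\|^2\frac{p_t^2}{p_x}\,dx,\qquad K_V=\int\|\varphi\|^2\frac{p_t^2}{p_x}\,dx.$$

**Theorem 1 ([9, Lemma 3 and its consequence])** *Whenever $S$ is invertible,*

$$B-C=\delta^2b\qquad\text{and}\qquad V=\sigma^2J. \tag{2}$$

*If $K_V<\infty$, then $J=\mathcal O_p(n^{-1})$. If $K_B<\infty$, then $b=\mathcal O_p(n^{-1})$, so that $B-C=\mathcal O_p(\delta^2n^{-1})$ and*

$$G-C=\sigma^2J+o_p(n^{-1})\qquad\text{if }\delta=o_p(1). \tag{3}$$

The conditions on $K_B$ and $K_V$ are not written in [9]. Section 3 shows that they cannot be omitted.

A proof has to control $S^{-1}$ and the residual sum $X^\top Dz_r$. Sugiyama's argument [10] applies the law of large numbers to the matrix entries and the central limit theorem to the residual sum.² Cohen and Migliorati [2], following Cohen, Davenport and Leviathan [1], treat the residual sum by computing its second moment. We use their computation unchanged. They control $S$ by the matrix Chernoff inequality, which requires $w\|\varphi\|^2$ to be bounded. One can instead estimate the variance of $S$, as in Newey's analysis of series estimators [8], but this requires fourth moments of $\varphi$. The elementary analysis of Mourtada and Rosasco [7] concerns ridge regression with bounded features and a correctly specified model.

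The simplest route to the full theorem that we can assemble from these works uses the second-moment computation for $X^\top Dz_r$, the law of large numbers for $S/n$, and continuity of matrix inversion. The entries of $S$ may have infinite variance. This route therefore needs Khinchin's law of large numbers, which is proved by truncation or by characteristic functions.

## 3 Analysis of the Assumptions

The following lemma shows that the two integrability conditions lose nothing. It is proved in the Appendix and plays no part in the proof of Theorem 1.

**Lemma 2** *If $J=\mathcal O_p(n^{-1})$, then $K_V<\infty$. If $b=\mathcal O_p(n^{-1})$, or if (3) holds for every deterministic sequence $\delta\to0$, then $K_B<\infty$.*

Thus Theorem 1 is the claim of [9] over its whole range of validity. A proof at full strength may use $K_B$ and $K_V$, but no boundedness and no higher moments.

## 4 New Proof

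We first show that $S$ is large, without comparing it with its mean. We then deduce the theorem.

### 4.1 Linear Growth of the Smallest Eigenvalue

**Lemma 3** *Let $u_1,u_2,\dots$ be i.i.d. vectors in $\mathbb R^p$ whose law is not concentrated on a proper linear subspace. Let $\lambda_n$ be the smallest eigenvalue of $\sum_{i=1}^nu_iu_i^\top$. Then there is $\kappa>0$ such that*

$$\mathbb P(\lambda_n\le\kappa n)\le e^{-\kappa n}\qquad\text{for all }n\ge p.$$

**Proof.** Each of $u_1,\dots,u_p$ leaves the span of its predecessors with positive conditional probability. Hence $\mathbb P(\lambda_p>0)>0$, and we may define $\kappa>0$ by $\mathbb Ee^{-\lambda_p}=e^{-4p\kappa}$.

Cut the sum in $\lambda_n=\min_{\|v\|=1}\sum_{i=1}^n\langle v,u_i\rangle^2$ into blocks of $p$ terms, drop the remainder, and minimize each block separately. This bounds $\lambda_n$ below by a sum of $\lfloor n/p\rfloor\ge n/(2p)$ independent copies of $\lambda_p$. By Markov's inequality,

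$$\mathbb P(\lambda_n\le\kappa n)\le e^{\kappa n}\,\mathbb Ee^{-\lambda_n}\le e^{\kappa n}\bigl(\mathbb Ee^{-\lambda_p}\bigr)^{\lfloor n/p\rfloor}\le e^{-\kappa n}.\qquad\blacksquare$$

It is known that the smallest eigenvalue can be bounded below under very weak assumptions. For isotropic vectors, Koltchinskii and Mendelson [6] prove this using empirical processes, and Yaskov [11] using a barrier argument. Their constants depend far better on $p$, which Theorem 1 does not require. Splitting a Gram matrix into blocks is a familiar device in time series analysis (see, e.g., [5]), and the last display is Chernoff's scalar argument [3]. Our observation is that these two devices can replace all the convergence theory behind Theorem 1.

### 4.2 Proof of Theorem 1

**The identities.** Since $y=X\alpha^*+\delta z_r+\epsilon$ and $LX=I$, we have

$$\widehat\alpha-\alpha^*=\delta Lz_r+L\epsilon.$$

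The orthogonality in (1) gives $B=\delta^2b+C$. Also $V=\mathbb E_\epsilon\langle UL\epsilon,L\epsilon\rangle=\sigma^2J$. This is (2).

**The orders.** The vectors $u_i=\sqrt{w(x_i)}\,\varphi(x_i)$ satisfy $\sum_iu_iu_i^\top=S$. Lemma 3 applies to them because $\mathbb Eu_1u_1^\top=U$ is positive definite. Outside an event of probability at most $e^{-\kappa n}$, we therefore have $\|S^{-1}\|\le1/(\kappa n)$. The $i$-th column of $L$ is $S^{-1}w(x_i)\varphi(x_i)$, so outside that event

$$b\le\frac{\|U\|}{\kappa^2n^2}\Bigl\|\sum_{i=1}^nw(x_i)r(x_i)\varphi(x_i)\Bigr\|^2,\qquad J\le\frac{\|U\|}{\kappa^2n^2}\sum_{i=1}^n\|w(x_i)\varphi(x_i)\|^2.$$

The vectors in the first sum are independent, and they have mean zero by (1). Its squared norm thus has mean $nK_B$ when $K_B<\infty$. The second sum has mean $nK_V$. Markov's inequality now gives, for all $n\ge p$ and $t>0$,

$$\mathbb P(nb>t)\le e^{-\kappa n}+\frac{\|U\|K_B}{\kappa^2t},\qquad \mathbb P(nJ>t)\le e^{-\kappa n}+\frac{\|U\|K_V}{\kappa^2t}. \tag{4}$$

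This proves both orders. Finally, $n(G-C-\sigma^2J)=\delta^2\cdot nb$ is $o_p(1)$ when $\delta=o_p(1)$, which is (3). $\blacksquare$

The bounds (4) hold at every sample size $n\ge p$, and $\kappa$ does not depend on $r$, $\delta$, or the noise.

## 5 Examples

**Toy model:** The first experiment of [9] fits $\varphi(x)=(1,x,x^2)^\top$ to a cubic, so $r$ is a cubic polynomial. The densities $p_t$ and $p_x$ are Gaussian with mean $0.2$ and standard deviations $0.4$ and $0.4c$. Then

$$\frac{p_t(x)^2}{p_x(x)}\propto\exp\Bigl(-\Bigl(1-\frac1{2c^2}\Bigr)\frac{(x-0.2)^2}{0.16}\Bigr).$$

Hence $K_B$ and $K_V$ are finite exactly when $c>1/\sqrt2$. Our proof covers all the values $c=0.8,0.9,\dots,2.5$ used in [9], whereas the boundedness condition of [2] holds only for $c>1$. For $c\le1/\sqrt2$, both orders fail by Lemma 2, although $p_x$ is strictly positive.

**Ordinary least squares:** The companion result [9, Lemma 2] follows in the same way. The identities (2) used only $LX=I$, so they also hold for $L=(X^\top X)^{-1}X^\top$. In particular, $B_{OLS}-C=\mathcal O(\delta^2)$ for given inputs. Since $p_x>0$ and $U$ is positive definite, Lemma 3 applies to $u_i=\varphi(x_i)$. With the corresponding $\lambda_n$,

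$$J_{OLS}=\operatorname{tr}\bigl(U(X^\top X)^{-1}\bigr)\le\frac{\operatorname{tr}U}{\lambda_n},\qquad b_{OLS}\le\frac{\|U\|}{\lambda_n^2}\Bigl(\sum_{i=1}^n|r(x_i)|\,\|\varphi(x_i)\|\Bigr)^2.$$

So $V_{OLS}=\mathcal O_p(n^{-1})$, with no moment condition under $p_x$. If $\int|r|\,\|\varphi\|\,p_x\,dx<\infty$, Markov's inequality also gives $B_{OLS}-C=\mathcal O_p(\delta^2)$ as $n\to\infty$.

## 6 Conclusions

The justification of Sugiyama's criterion $J$ rests on two facts: $p$ sample vectors have a chance of being linearly independent, and the weighted residual has mean zero. Markov's inequality turns the first into a lower bound on $S$ and the second into an upper bound on $X^\top Dz_r$.

The simplification is in what has to be proved. Quoting the law of large numbers takes less space than proving Lemma 3. However, the few lines of that lemma are a complete argument, and they replace both the proof of Khinchin's theorem and the passage from entrywise convergence to the inverse matrix. They need no moments, and they also show that the estimator exists except with exponentially small probability.

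The price is in the constant. The number $\kappa$ can be exponentially small in $p$, and the argument does not identify the limit of $nJ$. Neither matters for Theorem 1. When the number of basis functions grows with $n$, the sharper bounds of [2, 6, 11] should be used.

## Appendix: Proof of Lemma 2

Suppose $nb$ is not $\mathcal O_p(1)$. Then there are $\eta>0$ and $n_1<n_2<\cdots$ with $\mathbb P(nb>k)>\eta$ at $n=n_k$. Taking $\delta^2=1/k$ at $n=n_k$ and $\delta=0$ elsewhere violates (3). It therefore suffices to treat the two hypotheses $b=\mathcal O_p(n^{-1})$ and $J=\mathcal O_p(n^{-1})$.

In the first case let $a=z_r$. In the second, let $a$ be a vector of i.i.d. uniform signs independent of the inputs. Then $\mathbb E_a\langle ULa,La\rangle=J$, so

$$\mathbb P\bigl(n\langle ULa,La\rangle>t^2\bigr)\le\mathbb P(nJ>t)+1/t.$$

In both cases $\|La\|=\mathcal O_p(n^{-1/2})$, because $U$ is positive definite. Since $\|S\|\le\operatorname{tr}S$ and $\mathbb E\operatorname{tr}S=n\operatorname{tr}U$, we obtain

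$$\sum_{i=1}^na_iw(x_i)\varphi(x_i)=SLa=\mathcal O_p(\sqrt n).$$

The summands are i.i.d., with mean squared norm $K_B$ in the first case and $K_V$ in the second.

We finish with the classical converse of the central limit theorem (cf. [4, Chapter 3]), whose proof we include. Let $\zeta_i$ be a fixed coordinate of the $i$-th summand, and let $\chi$ be its characteristic function. The sums $T_n=n^{-1/2}\sum_i\zeta_i$ are $\mathcal O_p(1)$, and

$$|1-\mathbb Ee^{\mathrm isT_n}|\le sM+2\,\mathbb P(|T_n|>M)\qquad\text{for all }s,M>0.$$

Choosing $M$ large and then $s$ small gives $|\chi(s/\sqrt n)|^n\ge1/2$ for all large $n$. Using $1-q\le-\log q$, we get

$$\mathbb E\Bigl[n\Bigl(1-\cos\frac{s(\zeta_1-\zeta_2)}{\sqrt n}\Bigr)\Bigr]=n\bigl(1-|\chi(s/\sqrt n)|^2\bigr)\le2\log2.$$

Fatou's lemma yields $\mathbb E(\zeta_1-\zeta_2)^2<\infty$. By Fubini's theorem, $\mathbb E(\zeta_1-h)^2<\infty$ for some real $h$, so $\mathbb E\zeta_1^2<\infty$. Summing over the $p$ coordinates completes the proof. $\blacksquare$

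## Footnotes

¹ This is needed for the estimator to exist. If $\langle Uv,v\rangle=0$ for some $v\ne0$, then the matrix $S$ of Section 2 satisfies $\mathbb E\langle Sv,v\rangle=0$ and is almost surely singular.

² The paper [9] defers its proofs to a technical report, which we have not seen. We describe the argument of the journal version [10] from memory. Nothing in our proofs depends on it.

## References

[1] A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13:819–834, 2013.

[2] A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics*, 3:181–203, 2017. arXiv:1608.00512.

[3] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

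[4] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

[5] D. F. Findley and C.-Z. Wei. AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. *Journal of Multivariate Analysis*, 83:415–450, 2002.

[6] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015. arXiv:1312.3580.

[7] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[8] W. K. Newey. Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics*, 79:147–168, 1997.

[9] M. Sugiyama. Active learning for misspecified models. In *Advances in Neural Information Processing Systems 18*, pages 1305–1312, 2005.

[10] M. Sugiyama. Active learning in approximately linear regression based on conditional expectation of generalization error. *Journal of Machine Learning Research*, 7:141–166, 2006.

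[11] P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. *Electronic Communications in Probability*, 19(83):1–10, 2014.
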